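# Deterministic and Randomized Width of the Knapsack Problem with Small Weights under the Adaptive BT Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The BT model of Alekhnovich et al. measures a backtracking or dynamic programming algorithm by its width, the number of partial solutions it holds at once. The known lower bounds for Knapsack under the adaptive BT model come from an adversary who uses exponentially large weights and can predict the solver's ordering. We ask what width is needed when the weights are integers at most $w$, and whether the solver gains by tossing coins. For exact 0-1 Knapsack, with no restriction on the values or the number of items, we show that the optimal width of deterministic adaptive BT algorithms is $\Theta(w^2)$. We give a randomized adaptive BT algorithm of width $O(w^{3/2}\log^3 w)$ and error probability at most $w^{-2}$. We also prove that every randomized adaptive BT algorithm with error probability at most $\log^{-3}w$ needs width $w^{3/2}/\log^{O(1)}w$.

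## 1 Introduction

Unconditional lower bounds for NP-hard problems are within reach when the class of algorithms is restricted. Alekhnovich et al. [1] introduced the BT model for this purpose, and showed that adaptive BT algorithms for Knapsack need width $\Omega(2^{n/2}/\sqrt n)$. Li, Liu, Peng, Sun and Zhu [2] raised the exponent to about $0.66n$, and Li and Liu [3] to about $0.69n$. These proofs use weights of order $3^n$, so in terms of the largest weight $w$ the bounds are below $w^{1/2}$. They also let the adversary build the instance in response to the solver's ordering rule, which requires a deterministic solver.

In this note we show that, as a function of $w$, the optimal adaptive width has exponent $2$ without coins, and exponent $3/2$ with coins and small error. The lower bounds hold for every adaptive ordering and every pruning rule.

The closest upper bounds come from pseudopolynomial algorithms. The proximity theorem [4, 5] gives width $O(w^2)$. He and Xu [6] showed that a random order needs only about $w\sqrt n$ states. They reduce this to about $w^{3/2}$ by sorting and filtering the whole input first. A BT algorithm cannot do that, since it must decide on each item when it sees it, and our algorithm replaces this preprocessing by sampling. The faster algorithms of [7, 8, 9, 10] also read the whole input first, and our lower bounds do not apply to them. Jukna [11] proved lower bounds in terms of $n$ and the volume in a different model, that of incremental dynamic programs.

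## 2 A Short Review of the BT Model

### 2.1 Deterministic and randomized BT algorithms

Fix a finite set $D$ of data items. Items carry labels, so different items may have the same weight and value. An instance consists of $n$ items of $D$ and a volume $N$. The algorithm, also called the solver, may depend on $D$, $n$ and $N$, and its computation is free.

In round $i$, an *adaptive BT algorithm* orders $D$ as a function of the items seen so far, and sees the first unseen item of the instance in this order. It then keeps a set $T_i$ of partial solutions. Each is obtained from a member of $T_{i-1}$ by accepting or rejecting the new item, and $T_0$ holds the empty solution. The algorithm succeeds if $T_n$ contains an optimum solution. Its *width* is the largest $|T_i|$ over all rounds and instances. The *size* of its computation tree is $\sum_i|T_i|$.

Equivalently, the solver *probes* elements of $D$ one at a time. Probing an unseen item of the instance starts a round, and all other probes are free. To turn a probing procedure into an ordering, list the probes it would make if all of them failed.

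A *randomized* algorithm of width $W$ is a distribution over deterministic algorithms of width at most $W$. The instance is fixed before the coins are tossed. For $W=1$ this is the setting of randomized priority algorithms [12].

### 2.2 Strategies for upper and lower bounds

For upper bounds we restrict Bellman's recursion to a window, as in [6].

**Lemma 1.** Suppose that the solver computes a number, its *estimate*, in every round. For any $\Delta\ge0$ it can be run with width at most $2\Delta+2$ so that it succeeds in both of the following cases:

1. all the items fit into the knapsack;
2. there is an optimum solution $S$ such that in every round the weight of the seen part of $S$ is within $\Delta$ of the estimate.

**Proof:** Keep the solution that accepts everything, as long as it fits. For each integer within $\Delta$ of the estimate, also keep a most valuable feasible extension of that weight, if there is one. In case 2, by induction, some kept solution has the same weight as the seen part of $S$ and at least the same value. ∎

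For the deterministic lower bound we use the solver–adversary game of [1, 2]. The adversary gives the solver the first item in its order that is neither seen nor deleted, and may then delete further items. The run is then consistent with every instance made of the seen items and some undeleted items.

For the randomized lower bound we use Yao's principle [13]. It suffices to find a distribution of instances on which every narrow deterministic solver fails too often.

## 3 Width of Knapsack with Small Weights

**Knapsack Problem with weights at most $w$**

Input: $n$ items and a positive integer $N$. Item $u$ has an integer weight $x_u\in[1,w]$ and a positive integer value $p_u$.

Output: a set $S$ of items of maximum total value subject to $x(S)\le N$, where $x(S)=\sum_{u\in S}x_u$.

Throughout, $w$ is sufficiently large. Parameters introduced inside a proof are local to it.

### 3.1 Bounds for deterministic algorithms

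The *efficiency order* lists $D$ by nonincreasing $p_u/x_u$, with ties broken in a fixed way. Suppose that not all items fit. Let $G$ be the longest prefix of the instance that fits. Let $S$ be the optimum solution whose characteristic vector is lexicographically greatest, and let $A=G\setminus S$. Both $x(G)$ and $x(S)$ lie in $(N-w,N]$. The choice of $S$ gives an exchange property:

**(E)** There are no nonempty sets $X,Y$ of items of equal total weight such that $X\cap S=\emptyset$, $Y\subseteq S$, and all of $X$ precedes all of $Y$.

The following proximity bound is known [4, 5]. We recall its short proof.

**Theorem 1.** We have $x(A)<w^2$. Hence a deterministic BT algorithm of width $O(w^2)$ solves the problem.

**Proof:** Any two lists of $w$ integers from $[1,w]$ have nonempty sublists with equal sums. Indeed, match each of the $w+1$ prefix sums of the lighter list with the least prefix sum of the other list that is at least as large. The differences lie in $[0,w-1]$, so two of them coincide.

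By (E), therefore, $|A|<w$ or $|S\setminus G|<w$. Since $x(A)<w+x(S\setminus G)$, both cases give $x(A)<w^2$. Now apply Lemma 1 with the efficiency order, the estimate $\min(N,\text{total weight seen})$, and $\Delta=w^2+w$. ∎

We now show that no adaptive ordering does better.

**Theorem 2.** Every deterministic adaptive BT algorithm that solves Knapsack with weights at most $w$ exactly has width $\Omega(w^2)$ and worst-case size $\Omega(w^3)$. This holds with $n=O(w)$, $N=O(w^2)$ and only ten different weight–value pairs.

**Proof:** Let $m=\lfloor (w-6)/1000\rfloor$, $n=160m$, $K=1000m$ and $N=140mK$.

**Step 1. The items.** A type is given by an offset $d$ and a bonus $b$. Its weight is $K+d$ and its value is $100n(K+d)+b$. The domain contains $n$ copies of each of ten types. The types form five groups, and those of group $g$ have bonus $b=L_g(d)$.

| $g$ | offsets | $L_g(d)$ | bonuses | groups strictly above $L_g$ | groups strictly below $L_g$ |
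|---|---|---|---|---|---|
| 1 | $-6,-5$ | $-2d-8$ | $4,2$ | 2, 3, 5 | 4 |
| 2 | $-2,-1$ | $0$ | $0,0$ | 1, 3, 5 | 4 |
| 3 | $1,2$ | $1$ | $1,1$ | 1, 5 | 2, 4 |
| 4 | $3,4$ | $30d-140$ | $-50,-20$ | 1, 2, 3 | 5 |
| 5 | $5,6$ | $2d-8$ | $2,4$ | 1, 2, 3 | 4 |

Since $K>6n$, a set has weight $N$ exactly when it has $140m$ items and total offset $0$. If such sets exist, the optimum solutions are those among them with the largest bonus.

**Step 2. The adversary.** Once $2m$ copies of a type have been seen, the adversary deletes its other copies. Thus at most $20m$ items are seen during the game.

Consider the first round at which both types of some group $g$ have been seen at least $m$ times. Every other group then has a type seen fewer than $m$ times, and this type stays undeleted for the next $m$ rounds. Fix any one of these $m$ rounds. By the table, there are undeleted types above $L_g$ with offsets $d_-<0<d_+$, and there is an undeleted type below $L_g$.

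**Step 3. The completions.** Let $d,d+1$ be the offsets of group $g$, and let $0\le i,i'<m$. Take all seen items above $L_g$, together with $i$ and $i'$ seen copies of the two types of group $g$. This set has $c\le20m$ items and total offset $s$, where $|s|\le120m$. Put

$$\mu_-=\frac{(140m-c)d_++s}{d_+-d_-},\qquad \mu_+=\frac{(140m-c)|d_-|-s}{d_+-d_-}.$$

These numbers are nonnegative and sum to $140m-c$. Their integrality is a linear congruence in $(i,i')$ modulo $d_+-d_-\le12$. Its coefficients $d-d_+$ and $d+1-d_+$ are coprime, so at least $\lfloor m/12\rfloor^2$ pairs satisfy it.

For such a pair, add to the seen items $\mu_-$ copies of offset $d_-$ and $\mu_+$ copies of offset $d_+$. Complete the instance to $n$ items with the undeleted type below $L_g$. This instance has a set of weight $N$ containing every item above $L_g$ and none below it.

On sets of weight $N$, the total bonus differs from $\sum_u(b_u-L_g(d_u))$ by a constant. Hence every optimum solution contains all items above $L_g$ and none below it. The equations for the number of items and the total offset then force it to contain exactly $i$ and $i'$ items of the two types of group $g$.

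All items of group $g$ have already been seen. So the solver must keep a different partial solution for each of the $\Omega(m^2)$ pairs, in each of $m$ rounds of the same run. ∎

### 3.2 Upper bound for randomized algorithms

In the language of BT algorithms, He and Xu [6] proved the following.

**Theorem 3.** A uniformly random ordering solves the problem with width $O(w\sqrt{n\log n})$ and error probability at most $1/n$.

Our next theorem removes the dependence on $n$.

**Theorem 4.** For all $D$, $n$ and $N$, a randomized adaptive BT algorithm of width $O(w^{3/2}\log^3w)$ solves Knapsack with weights at most $w$ exactly, with error probability at most $w^{-2}$.

We keep the notation $G,S,A$. A *class* consists of the items of one weight. The words "before", "after" and "interval" refer to the efficiency order.

We use the following consequence of a theorem of Erdős and Graham [14]. If $k$ distinct positive integers are at most $w$ and have greatest common divisor $g$, then every multiple of $g$ that is at least $2w^2/k$ is a nonnegative integer combination of them. Its use in knapsack exchanges comes from [15, 6], and the next lemma is a variant of the exchange arguments of [6, 7].

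**Lemma 2.** Let $v\in G$. Suppose that in each of $k$ classes the items of $G$ after $v$ weigh at least $8w^2/k$ in total. Then the items of $A$ up to and including $v$ weigh less than $6w^2/k$.

**Proof:** Since $x(A)<w^2$, more than $k/2$ of these classes have weight at least $6w^2/k$ in $S$ after $v$. The greatest common divisor $g$ of their item weights is at most $2w/k$. By Erdős–Graham, every multiple of $g$ in $[4w^2/k,6w^2/k]$ is a nonnegative combination of these weights. Each class has enough copies, so each such multiple is the weight of a subset of $S$ after $v$.

Suppose that the conclusion fails. Any $g$ items contain a nonempty subset whose weight is divisible by $g$, and this weight is at most $gw\le2w^2/k$. Extract such subsets from the part of $A$ up to $v$ until their total reaches $4w^2/k$. Until then the remainder weighs more than $gw$, so extraction can continue. The final total is a multiple of $g$ in the above interval, contradicting (E). ∎

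Call an item of $G$ *early* if the items of $A$ strictly before it weigh less than $6w^{3/2}$, and *late* otherwise. The early items form a prefix of $G$, and those in $A$ weigh $O(w^{3/2})$.

If there are late items, apply Lemma 2 to the last early item. For each $k\ge\sqrt w$, it shows that the $k$th heaviest class of late items weighs less than $8w^2/k$. Thus, after at most $\sqrt w$ classes are removed, the remaining late items form a set $Z$ with

$$x(Z)\le 8w^2(1+\ln w).$$

**Proof of Theorem 4:** The solver first fills most of the knapsack while seeing few items outside $S$. It then finishes in random order.

**Step 1. The algorithm.** Let $C$ be $N$ minus the total weight seen. While $C\ge w^2\ln^4w$, the solver runs a *phase* with parameters

$$\lambda=\lceil7\ln C\rceil,\qquad s=\lceil\sqrt w\rceil+\lambda,\qquad t=24s\lambda^2,\qquad \kappa=\frac{C}{4t},$$

fixed at the start of the phase. They satisfy

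$$\kappa\ge16w^{3/2}(1+\ln w),\qquad \kappa s\lambda\ge16w^2. \tag{1}$$

Mark each unseen $u\in D$ independently with probability $x_u/\kappa$. Probe the marked elements in efficiency order until $t$ items are seen. These form the *sample*. If fewer than $t$ are found, stop running phases. Otherwise there are two cases.

(a) *The sample meets at least $4s$ classes.* Probe everything up to the $2s$th sampled item.

(b) *The sample meets fewer than $4s$ classes.* Since $\sum_{k\le w}1/k\le\lambda$, there is a $k<4s$ such that $k$ classes have at least $24s\lambda/k$ sampled items each. Put $f=\lfloor8s\lambda/k\rfloor$, so that $f\ge2\lambda$ and $f\ge4s\lambda/k$. In each of these classes, divide the first $3f$ sampled items into three consecutive *runs* of length $f$. Sort the $k$ classes by where their second runs end. In each of the first $\lceil k/2\rceil$ classes, probe everything in the class up to the end of its first run.

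During the phases, the estimate is the total weight seen. When they end, fix the current $C$, give each unseen $u\in D$ an independent uniform time $\tau_u\in[0,1]$, and probe in order of time. At time $\tau$ the estimate is $N-C+\tau C$.

We apply Lemma 1 with $\Delta=O(w^{3/2}\log^3w)$, and we may assume that not all items fit.

**Step 2. One phase.** Suppose that all items seen before the phase belong to $G$. The unseen part $G'$ of $G$ then has weight in $(C-w,C]$.

Consider the intervals of $G'$, their intersections with a class, and the sets $Z\cap G'$ and $A\cap G'$. There are at most $C^3$ such sets. Call the phase *good* if each such set $X$ contains between

$$\frac{x(X)}{2\kappa}-\lambda\qquad\text{and}\qquad\frac{2x(X)}{\kappa}+\lambda$$

marked items. If $C\ge w^{10}$, require also that no item of $A$ is marked. By Chernoff's bound, the first requirement fails with probability at most $2C^3e^{-\lambda}\le2C^{-4}$. The second fails with probability at most $w^2/\kappa\le C^{-1/2}$.

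In a good phase $G'$ has at least $t$ marked items, so everything seen lies in $G$. We claim that each unsampled item seen is early or belongs to $S$, and that $C$ drops by at least $\kappa s/2$.

In case (a), by (1), the late sampled items meet at most $\sqrt w+2x(Z)/\kappa+\lambda\le2s$ classes. So the first $2s$ sampled items are early, as is everything before them. The interval seen contains $2s$ marks and hence weighs at least $\kappa s/2$.

In case (b), let the *span* of a run be the items of its class in $G'$ from its first member to its last. Each span weighs at least

$$\kappa(f-\lambda)/2\ \ge\ \kappa s\lambda/k\ \ge\ 16w^2/k.$$

Let $v$ end the second run of the $\lceil k/2\rceil$th class. At least $k/2$ classes have their third span after $v$. By Lemma 2, the items of $A$ up to $v$ weigh less than $12w^2/k$.

In each of the first $\lceil k/2\rceil$ classes the second span ends no later than $v$, so it contains an item of $S$. By (E), all earlier items of that class are in $S$. The first spans of these classes are seen entirely and together weigh at least $\kappa s/2$. This proves the claim.

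**Step 3. All phases.** We have $\kappa s/2=C/(192\lambda^2)$. So, up to the first bad phase, $O(i^2)$ phases start with $2^i\le C<2^{i+1}$. Summing the failure probabilities over these ranges shows that all phases are good with probability $1-O(w^{-4})$.

Assume that they are. Items of $A$ are sampled only in the $O(\log^3w)$ phases with $C<w^{10}$. Each of these samples at most $2w^2/\kappa+\lambda=O(\sqrt w)$ of them. All other seen items of $A$ are early. Hence the seen items outside $S$ weigh $O(w^{3/2}\log^3w)$, which bounds the error of the estimate during the phases.

**Step 4. The random order.** This step is the argument of [6]. The unseen part $S'$ of $S$ now has weight $C\pm O(w^{3/2}\log^3w)$, with $C<w^2\ln^4w$. Thus $\sum_{u\in S'}x_u^2=O(w^3\log^4w)$.

By Hoeffding's inequality, with probability $1-O(w^{-4})$ the weight of $S'$ seen by time $\tau$ is within $w^{3/2}\log^3w$ of $\tau x(S')$ for all $\tau\in\{0,1/w,\dots,1\}$. By monotonicity, intermediate times add an error of at most $x(S')/w$. Lemma 1 completes the proof. ∎

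### 3.3 Lower bound for randomized algorithms

The last theorem shows that the exponent in Theorem 4 is optimal.

**Theorem 5.** Every randomized adaptive BT algorithm that solves Knapsack with weights at most $w$ exactly, with error probability at most $\log^{-3}w$, has width at least $w^{3/2}/\log^{O(1)}w$. This holds with $n\le w$ and values at most $w^{O(1)}$.

**Proof:** The instance contains a grid of random items, and the optimum accepts exactly those above a hidden line. There are about $w^{3/2}$ possible lines. We stop the solver when its decisions must already distinguish many lines, although it has learned almost nothing about which one is correct.

For a large integer $h$, put

$$k=3h^6,\quad m=4^hk^{44},\quad \delta=h^{-5},\quad Q=k^2,\quad B=4m/k,\quad \rho=m/k^8.$$

Take the largest $h$ with $k^{20}m\le w$. Then $h=\Theta(\log w)$ and $m=w/\log^{O(1)}w$. Write $t^+=\max(t,0)$. We use the following fact twice.

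**(F)** If $d_j$ is affine in $j\in[k]$, $\max_j|d_j|=\Delta>0$ and $0<\nu\le1/2$, then at most $4\nu k+1$ indices have $|d_j|<\nu\Delta$.

Indeed, if the absolute slope is at most $\Delta/(2k)$ there is no such index. Otherwise these indices lie in an interval of length $4\nu k$.

**Step 1. The lines.** Divide $[-B,B)$ into $Q$ equal intervals. Choose an integer $\beta_q$ in the $q$th interval so that

$$\beta_{q+1}-\beta_q\ge\frac{4m}{k^7},\qquad \Big|\frac1Q\sum_qe^{i\beta_qt}-\frac1{2B}\sum_{-B\le\beta<B}e^{i\beta t}\Big|\le\sqrt\delta\quad\text{for all real }t. \tag{2}$$

Independent uniform choices work with positive probability. The first condition fails with probability at most $Q/(2k^4)$. For the second, apply Hoeffding's inequality with deviation $\sqrt\delta/2$ at $m^2$ equally spaced points of $[0,2\pi]$. Each point fails with probability $e^{-\Omega(Q\delta)}=e^{-\Omega(h^7)}$, and the difference is $2B$-Lipschitz in $t$.

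A *cell* is a pair $c=(j,\ell)\in[k]\times[m]$, and $j$ is its *column*. In sums over cells, $j$ and $\ell$ denote the coordinates of $c$. Put $a_j=k^8+j$.

A *line* is a triple $y=(q,\alpha,\eta)$ with $q\in[Q]$, $\alpha\in\mathbb Z+\frac12$, $|\alpha|<6m$ and $\eta\in\{0,\dots,2^h-1\}$. The set $\mathcal Y$ of lines has size $12m^{3/2}/k^{20}$. Associate with $y$ the numbers

$$\beta=\beta_q+\eta,\qquad\gamma=\alpha-k^8\beta_q,\qquad\theta_j=a_j\beta+\gamma=\alpha+j\beta_q+a_j\eta,$$

and the set $U_y=\{c:\ell>\theta_j\}$. The heights $\theta_j$ are half-integers of size $O(m)$ and are affine in $j$ with slope $\beta$. By (2), the heights in any two columns determine $y$. Also $2a_j\eta\le\sqrt m\le\rho$.

Call $y$ *admissible* if

- (A1) $\theta_{k/3}$ or $\theta_{2k/3}$ lies in $[0.4m,0.6m]$, and
- (A2) every $\theta_j$ is at distance at least $4\rho$ from both $0$ and $m$.

Since $|\beta|\le5m/k$, for admissible $y$ the set $J_y=\{j:0.3m\le\theta_j\le0.7m\}$ is an interval of at least $k/30$ columns.

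**Step 2. The instances.** An *ordinary* item is given by a triple $(a,s,b)$. It has weight $Ka+s$ and bonus $b$, where $K$ is fixed below. Put $V=2\sum_ca_j$. There are three kinds of ordinary items.

- *Cell items.* For each cell, the domain contains the three items $(2+i)(a_j,1,\ell)$ with $i\in\{-1,0,1\}$. The instance contains the one with $i=\xi_c$.
- *Mirrors.* For each $q$ and each cell, there is one item $2(a_j,-1,2a_j\beta_q-\ell)$.
- *Spacers.* For each $q$, there are $V$ copies of $(1,1,7m-(k^8-1)\beta_q)$.

Only the vector $\xi=(\xi_c)$ varies between instances.

The *reduced bonus* of an ordinary item at $y$ is $b-a\beta-s\gamma$. Put $u_c=\ell-\alpha-j\beta_q$. For a cell item, a mirror of index $q'$ and a spacer of index $q'$, the reduced bonuses are respectively

$$(2+\xi_c)(u_c-a_j\eta),\qquad 2\big(2a_j(\beta_{q'}-\beta_q)-u_c-a_j\eta\big),\qquad (k^8-1)(\beta_q-\beta_{q'})+7m-\alpha-\eta.$$

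None of these is zero. Let $X_y$ be the set of ordinary items of the instance with positive reduced bonus. Its cell items are those of $U_y$. By (2), it contains a mirror of index $q'\ne q$ exactly when $q'>q$, and a spacer of index $q'$ exactly when $q'\le q$. These mirrors and spacers have total $a$ equal to $QV$.

Put $a^*=(Q+1)V$. Let $L_\xi(y)$ be $\beta a^*$ plus the total reduced bonus of $X_y$. When $\xi=0$, a cell item and its mirror of index $q$ together contribute $2(|u_c|-a_j\eta)^+$. It follows that

$$L_\xi(y)-L_0(q,\alpha,0)=e(y)+\Psi(y), \tag{3}$$

where

$$e(y)=2\sum_c(a_j\eta-|u_c|)^+,\qquad\Psi(y)=\sum_c\xi_c(\ell-\theta_j)^+.$$

Let $H=O(k^{11}m)$ be the sum of $|s|$ over the ordinary items of the domain. Put $K=10H$ and $N=Ka^*+3H$. For every integer $\sigma\in[-H,H]$, the instance also contains a *selector* with weight $3H-\sigma$ and bonus

$$\max_{q,\alpha}\big(-\gamma\sigma-L_0(q,\alpha,0)\big).$$

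The value of an item is $M^2$ times its weight, plus twice its bonus, minus $M$ if it is a selector. Take $M$ to be a sufficiently large fixed power of $m$. Then the values are positive integers. Optimum solutions first maximize the weight, then minimize the number of selectors, and then maximize the bonus. All weights are $O(k^{19}m)$, so both the weights and $n$ are at most $w$.

**Step 3. The optimum.** Fix an admissible $y$ and put

$$z_y=2\sum_{c:\,|u_c|<a_j\eta}a_j\ \le\ 16k^{17}\eta\ \le\ \sqrt\rho.$$

Call $\xi$ *balanced* for $y$ if

$$\sum_{c\in U_y}\xi_c\,(1,j)=(0,z_y).$$

In that case the total $a$ of $X_y$ is $QV+(V-z_y)+z_y=a^*$.

For another line $y'$, whose quantities we mark with primes, put

$$\Delta=\max_j|\theta_j'-\theta_j|\ge1,\qquad R(y')=\sum_c\xi_c(\ell-\theta'_j)^+-\sum_{c\in U_y}\xi_c(\ell-\theta_j').$$

Say that $\xi$ *favors* $y$ if $R(y')<-\Delta^{3/2}$ for all $y'\neq y$.

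**Claim 1.** If $\xi$ is balanced for $y$ and favors $y$, then the ordinary items of every optimum solution are exactly $X_y$.

A set of weight $N$ must contain a selector. A set with one selector $\sigma$ has weight $N$ exactly when its ordinary part $X$ has $\sum_Xa=a^*$ and $\sum_Xs=\sigma$. The set $X_y$ can be completed in this way, so every optimum solution has this form. The total bonus of such a set is

$$\max_{q',\alpha'}\Big(\sum_X(b-\gamma's)-L_0(q',\alpha',0)\Big).$$

Choose any $\eta'$ and put $y'=(q',\alpha',\eta')$. By (3), the term for $(q',\alpha')$ is at most $e(y')+\Psi(y')$, with equality exactly when $X=X_{y'}$. So it suffices to find, for each $(q',\alpha')\ne(q,\alpha)$, an $\eta'$ with

$$e(y')+\Psi(y')<e(y)+\Psi(y).$$

Balance gives $\Psi(y')-\Psi(y)=R(y')-(\beta'-\beta)z_y$. There are two cases.

1) Suppose $q'=q$ and $|\alpha'-\alpha|\le2\rho$. Take $\eta'=\eta$. The nonzero terms of $e(y)$ in column $j$ have $\theta_j-2a_j\eta<\ell<\theta_j$. For $y'$ this window is shifted by an integer. By (A2), both windows lie inside $(0,m)$ or both avoid $[0,m]$. Hence $e(y')=e(y)$. Since $\beta'=\beta$, we have $\Psi(y')-\Psi(y)=R(y')<0$.

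2) Otherwise take $\eta'=0$, so that $e(y')=0\le e(y)$. Comparing columns $1$ and $k$ gives $|\beta'-\beta|\le\Delta$. Also $\Delta\ge\rho$: this follows from (2) if $q'\ne q$, and from $|\alpha'-\alpha|>2\rho$ if $q'=q$. Hence $|\beta'-\beta|z_y\le\Delta\sqrt\rho\le\Delta^{3/2}$, and again $\Psi(y')<\Psi(y)$.

This proves Claim 1.

**Step 4. Planting a line.** Let $r=m/4$. Define $F(t)=r^{3/2}(1-|t/r|^{3/2})^2$ for $|t|\le r$, and $F(t)=0$ otherwise. Let $\Lambda=C_1\sqrt{h/k}$, where $C_1$ is a large constant. For admissible $y$ and $j\in J_y$, put

$$\epsilon_y(c)=\Lambda\big(F(t+1)-2F(t)+F(t-1)\big),\qquad t=\ell-\theta_j.$$

In the other columns put $\epsilon_y(c)=0$. The function $F'$ is continuous and $F''(t)=O(|t|^{-1/2})$ wherever it is defined. Therefore

$$|\epsilon_y(c)|=O(\Lambda|\ell-\theta_j|^{-1/2})=o(1). \tag{4}$$

Under the distribution $P_y$, the $\xi_c$ are independent and $P_y(\xi_c=i)=\frac13\big(1+\frac32i\,\epsilon_y(c)\big)$. Thus $\xi_c$ has mean $\epsilon_y(c)$. Let $P_0$ be the uniform distribution on all vectors $\xi$.

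**Claim 2.** Under $P_y$, the vector $\xi$ favors $y$ with probability at least $1-m^{-5}$.

Fix $y'\ne y$ and put $d_j=\theta_j'-\theta_j\in\mathbb Z$. For $j\in J_y$, the whole support of the second difference lies inside the column. Summation by parts gives

$$\sum_{\ell>\theta_j}\epsilon_y(j,\ell)=0,\qquad\sum_\ell\epsilon_y(j,\ell)(\ell-\theta_j')^+=\Lambda\bar F(d_j), \tag{5}$$

where $\bar F(d)=\frac12\big(F(d-\frac12)+F(d+\frac12)\big)$. For integers $d=O(m)$ we have $\bar F(0)-\bar F(d)=\Omega(|d|^{3/2})$. By (F), at least half of the columns of $J_y$ have $|d_j|=\Omega(\Delta)$. Hence

$$\mathbb E\,R(y')=\Lambda\sum_{j\in J_y}\big(\bar F(d_j)-\bar F(0)\big)\le-\Omega(C_1\sqrt{hk})\,\Delta^{3/2},$$

where the implied constant does not depend on $C_1$.

Only the cells between the two lines contribute to $R(y')$. So it is a sum of at most $k\Delta$ independent terms in $[-\Delta,\Delta]$. By Hoeffding's inequality, $R(y')\ge-\Delta^{3/2}$ has probability $e^{-\Omega(C_1^2h)}$. We fix $C_1$ so that this is at most $m^{-7}$. Since $|\mathcal Y|\le m^2$, Claim 2 follows.

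**Claim 3.** Let $U$ be $U_y$ with at most $km/1000$ cells removed, and let $Z=\sum_{c\in U}\xi_c(1,j)$ under $P_y$. Suppose that $z\in\mathbb Z^2$ and that $v=z-\mathbb EZ$ satisfies $|v_1|\le3\sqrt{km}$ and $|v_2|\le3k\sqrt{km}$. Then $P_y(Z=z)=\Theta(1/(k^2m))$.

This is a local limit estimate. Each column of $J_y$ has at least $0.3m$ cells in $U_y$. So $|U|\ge km/200$, and some two adjacent columns each have at least $m/10$ cells in $U$. Each $\xi_c$ has variance in $[\frac12,1]$. Applying (F) to $t_1+jt_2$ shows that the covariance matrix $\Gamma$ of $Z$ satisfies

$$t^{\mathsf T}\Gamma t=\Theta\big(km(t_1^2+k^2t_2^2)\big).$$

Let $\varphi$ be the characteristic function of $Z-\mathbb EZ$, and let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. On $[-\pi,\pi]^2$, the two adjacent columns $j,j+1$ give

$$|\varphi(t)|\le e^{-\Omega(m)(\|t_1+jt_2\|^2+\|t_1+(j+1)t_2\|^2)}\le e^{-\Omega(m|t|^2/k^2)}.$$

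So the region $|t|>m^{-0.45}$ is negligible. For $|t|\le m^{-0.45}$, Taylor expansion gives $\varphi(t)=\exp\big(-\frac12t^{\mathsf T}\Gamma t+O(k^4m|t|^3)\big)$, and the error term is $o(1)$. Fourier inversion yields

$$P_y(Z=z)=\frac{\exp(-\frac12v^{\mathsf T}\Gamma^{-1}v)+o(1)}{2\pi\sqrt{\det\Gamma}}.$$

Here $v^{\mathsf T}\Gamma^{-1}v=O(1)$ and $\sqrt{\det\Gamma}=\Theta(k^2m)$, which proves Claim 3.

For $U=U_y$, (5) gives $\mathbb EZ=0$. Consequently

$$P_y(\text{balanced})=\Theta(1/(k^2m)). \tag{6}$$

**Step 5. The seen cells distinguish many lines.** Let $\mathcal C$ be any set of $n_0=\delta km=3hm$ cells. Call $y$ *pinned* by $\mathcal C$ if at least two columns contain a cell of $\mathcal C$ with $0<\ell-\theta_j<k$.

**Claim 4.** At least $\Omega(\sqrt\delta)|\mathcal Y|$ lines are admissible and pinned.

Fix $\eta$. Let $n_j$ be the number of cells of $\mathcal C$ in column $j$. For half-integers $\theta$, put

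$$f_j(\theta)=\tfrac1k\big|\{\ell:(j,\ell)\in\mathcal C,\ 0<\ell-\theta<k\}\big|.$$

Then $0\le f_j\le1$ and $\sum_\theta f_j(\theta)=n_j$. Put $g(q,\alpha)=\sum_jf_j(\theta_j)$. Every line with $g>1$ is pinned.

*First moment.* Fix $j$ and $\theta$ with $f_j(\theta)>0$. For each $q$, exactly one allowed $\alpha$ gives $\theta_j=\theta$. Choose $j_0\in\{k/3,2k/3\}$ with $|j-j_0|\ge k/6$. The condition $\theta_{j_0}\in[0.4m,0.6m]$ says that $\beta_q$ lies in a certain subinterval of $[-B,B)$ of length at least $0.2m/k$. This holds for $\Omega(Q)$ indices $q$. So $g$ sums to $\Omega(Qn_0)$ over the lines satisfying (A1).

Only $O(Qk\rho)$ lines violate (A2), and each has $g\le k$. The lines with $g\le1$ contribute at most $12Qm$. Both contributions are $o(Qn_0)$. Hence $g$ sums to $\Omega(Qn_0)$ over the admissible pinned lines.

*Second moment.* We have $\frac1Q\sum_{q,\alpha}g^2\le\sum_{j,j'}I_{jj'}$, where

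$$I_{jj'}=\frac1Q\sum_q\sum_\theta f_j(\theta)\,f_{j'}\big(\theta+(j'-j)(\beta_q+\eta)\big)\le n_j.$$

For $j\ne j'$, replace the average over the $\beta_q$ by the average over all integers in $[-B,B)$. By Parseval's identity and (2), this changes $I_{jj'}$ by at most $\sqrt\delta\,\|f_j\|_2\|f_{j'}\|_2\le\sqrt{\delta n_jn_{j'}}$. For fixed $\theta$, each cell of column $j'$ is then counted for at most $2k/|j-j'|$ slopes. Thus

$$I_{jj'}\le\frac{n_jn_{j'}}{B|j-j'|}+\sqrt{\delta n_jn_{j'}}.$$

Use this bound when $|j-j'|>k\sqrt\delta$, and the bound $n_j$ otherwise. We get

$$\sum_{j,j'}I_{jj'}\le3k\sqrt\delta\,n_0+\frac{n_0^2}{Bk\sqrt\delta}+k\sqrt\delta\,n_0=O(k\sqrt\delta\,n_0).$$

By Cauchy–Schwarz, $\Omega\big(Qn_0/(k\sqrt\delta)\big)=\Omega(\sqrt\delta\,Qm)$ lines with this $\eta$ are admissible and pinned. Summing over $\eta$ proves Claim 4.

**Step 6. The solver fails.** Fix a deterministic solver of width $W\le\delta|\mathcal Y|/k^4$. Run it through the round in which it sees its $n_0$th cell item. Call a cell *touched* once one of its three possible items has been probed.

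The *transcript* $\tau$ lists the touched cells with their values $\xi_c$. It determines the touched set $\mathcal T$, the set $\mathcal C$ of seen cells, and the partial solutions kept. Under each of our product distributions, conditioning on $\tau$ leaves the joint law of the untouched cells unchanged.

First let $\xi$ have distribution $P_0$. The first probe of a cell succeeds with probability $1/3$, so $\mathbb E|\mathcal T|\le3\delta km$. Call an admissible $y$ *quiet* for $\tau$ if

$$|\mathcal T|\le\frac{km}{1000},\qquad\sum_{c\in\mathcal T}\epsilon_y(c)^2\le1,\qquad\Big|\sum_{c\in\mathcal T}\epsilon_y(c)\xi_c\Big|\le1,$$

$$\Big|\sum_{c\in\mathcal T\cap U_y}\xi_c\Big|\le\sqrt{km},\qquad\Big|\sum_{c\in\mathcal T\cap U_y}j\,\xi_c\Big|\le k\sqrt{km}.$$

For each cell, summing the square of (4) over $\alpha$, $q$ and $\eta$ gives

$$\sum_{y\text{ admissible}}\epsilon_y(c)^2=O\Big(\frac{h^2}{km}\Big)|\mathcal Y|.$$

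For fixed coefficients $\lambda_c$, orthogonality of martingale increments gives $\mathbb E\big(\sum_{c\in\mathcal T}\lambda_c\xi_c\big)^2\le\mathbb E\sum_{c\in\mathcal T}\lambda_c^2$. Applying Markov's inequality to each of the five conditions, the expected number of admissible lines that are not quiet is

$$O(\delta h^2)|\mathcal Y|=o(\sqrt\delta)|\mathcal Y|.$$

Say that a partial solution *agrees* with $y$ if the cells it accepts are exactly $\mathcal C\cap U_y$. One partial solution agrees with at most $k^4$ pinned lines. Indeed, there are at most $k^2$ choices of two pinning columns. In each of them, $\theta_j$ is one of the $k$ half-integers just below the lowest accepted cell, and the two heights determine $y$.

Call $y$ *lost* for $\tau$ if it is admissible, pinned and quiet, and no kept partial solution agrees with it. Since $k^4W\le\delta|\mathcal Y|$, Claim 4 gives

$$\sum_\tau P_0(\tau)\,\big|\{y:y\text{ is lost for }\tau\}\big|=\Omega(\sqrt\delta)|\mathcal Y|. \tag{7}$$

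Now suppose that $y$ is lost for $\tau$. Quietness and the inequality $\ln(1+t)\ge t-t^2$ for small $|t|$ give

$$\frac{P_y(\tau)}{P_0(\tau)}=\prod_{c\in\mathcal T}\Big(1+\tfrac32\epsilon_y(c)\xi_c\Big)\ge e^{-4}.$$

Given $\tau$, balance is the event $Z=z$ of Claim 3, with

$$U=U_y\setminus\mathcal T,\qquad z=(0,z_y)-\sum_{c\in\mathcal T\cap U_y}\xi_c(1,j).$$

By (5), $\mathbb EZ=-\sum_{c\in\mathcal T\cap U_y}\epsilon_y(c)(1,j)$, and by Cauchy–Schwarz $\sum_{c\in\mathcal T}|\epsilon_y(c)|\le\sqrt{km}$. Together with quietness and $z_y\le\sqrt m$, this verifies the hypotheses of Claim 3. By (6) and Bayes' rule,

$$P_y(\tau\mid\text{balanced})=\Omega(P_0(\tau)). \tag{8}$$

The hard distribution chooses an admissible $y$ uniformly, and then draws $\xi$ from $P_y$ conditioned on balance. It does not depend on the solver. By (7) and (8), $y$ is lost with probability $\Omega(\sqrt\delta)$. By Claim 2 and (6), $\xi$ fails to favor $y$ with probability $O(k^2m^{-4})$. When $y$ is lost and favored, Claim 1 shows that no kept partial solution extends to an optimum solution.

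So every deterministic solver of width at most $\delta|\mathcal Y|/k^4=w^{3/2}/\log^{O(1)}w$ fails with probability $\Omega(\log^{-5/2}w)$. This exceeds $\log^{-3}w$, and Yao's principle completes the proof. ∎

## 4 Discussion

For exact Knapsack with weights at most $w$, the optimal width of adaptive BT algorithms is $\Theta(w^2)$ without coins. With coins it is $w^{3/2}$ up to logarithmic factors, for every error bound between $w^{-2}$ and $\log^{-3}w$. On the instances of Theorem 2, Bellman's table of size $O(nN)$ is optimal among deterministic adaptive BT algorithms up to a constant factor. On those of Theorem 5, no adaptive ordering with small error improves on the width of He and Xu's random order by more than logarithmic factors. We have not tried to optimize the large power of the logarithm in that theorem.

Our lower bounds use values that are not proportional to the weights, and an ordering shared by all branches. Theorem 5 also needs small error. What is the right exponent of $w$ for simple Knapsack, for fully adaptive algorithms, and for error probability $1/3$?

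## References

[1] M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen and T. Pitassi. Toward a model for backtracking and dynamic programming. *Proc. 20th IEEE Conference on Computational Complexity*, 308–322, 2005.

[2] X. Li, T. Liu, H. Peng, H. Sun and J. Zhu. Improved exponential time lower bound of Knapsack problem under BT model. arXiv:cs/0606064, 2006.

[3] X. Li and T. Liu. On exponential time lower bound of Knapsack under backtracking. arXiv:0712.3348, 2007.

[4] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms* 16(1), 2020.

[5] A. Polak, L. Rohwedder and K. Węgrzycki. Knapsack and Subset Sum with small items. *Proc. ICALP*, 2021.

[6] Q. He and Z. Xu. Simple and faster algorithms for Knapsack. arXiv:2308.11307, 2023.

[7] L. Chen, J. Lian, Y. Mao and G. Zhang. Faster algorithms for Bounded Knapsack and Bounded Subset Sum via fine-grained proximity results. arXiv:2307.12582, 2023.

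[8] K. Bringmann. Knapsack with small items in near-quadratic time. arXiv:2308.03075, 2023.

[9] C. Jin. 0-1 Knapsack in nearly quadratic time. arXiv:2308.04093, 2023.

[10] H. Zhou. Bounded Knapsack in truly subquadratic time. arXiv:2611.15792, 2026.

[11] S. Jukna. Limitations of incremental dynamic programming. ECCC Report TR12-041, 2012.

[12] S. Angelopoulos and A. Borodin. Randomized priority algorithms. *Theoretical Computer Science* 411, 2010.

[13] A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *Proc. 18th FOCS*, 222–227, 1977.

[14] P. Erdős and R. L. Graham. On a linear diophantine problem of Frobenius. *Acta Arithmetica* 21, 399–408, 1972.

[15] T. M. Chan and Q. He. More on change-making and related problems. *Proc. ESA*, 2020.
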